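\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\EX}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\CN}{\mathrm{CN}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Pois}{\mathrm{Pois}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Geometric Proof of a Tail Estimate for Root-Finding\\ in Randomly Growing Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The analysis of root-finding algorithms for random trees leads to the random variable
$$X=\prod_{i=1}^{\infty}\min\{E_1+\cdots+E_i,\,1\},$$
where the $E_k$ are independent exponentials of a fixed rate $\lambda>0$. Justice and Shyamalkumar proved that $\log\prob(X\leq e^{-s})=-(\sqrt{s}-\sqrt{\lambda})^2+O(\log s)$ as $s\to\infty$. We give a short proof that needs no series for the tail and no estimates of factorials. Comparing two Laplace transforms shows that this probability is the mass which a planar Gaussian law gives to a disc at distance $\sqrt{s}-\sqrt{\lambda}$ from the origin. The upper and lower bounds then follow from one inclusion of sets each, and for $s\geq\max\{\lambda,1/\lambda\}$ they place the error term between $-4-\log s$ and $0$.
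\end{abstract}

\section{Introduction}

Guarantees for randomized procedures often come down to a tail bound for a single random variable. This note concerns an example from the study of trees that grow by the random attachment of one vertex at a time. A root-finding algorithm is shown such a tree without its labels, and must return a short list of vertices that is likely to contain the oldest one. A natural method is to root the tree at each vertex in turn, multiply the sizes of the resulting subtrees, and list the vertices with the smallest products. The analysis of this method involves the lower tail of
\begin{equation}\label{defX}
X=\prod_{i=1}^{\infty}\min\left\{\sum_{k=1}^iE_k,\,1\right\},\qquad E_1,E_2,\ldots\stackrel{iid}{\sim}\Exp(\lambda),
\end{equation}
where $\Exp(\lambda)$ is the exponential law of rate $\lambda>0$.

For $\lambda=1$, Lemma 2 of \cite{bubeck2017} gives $\prob(X\leq t)\leq6t^{1/4}$. It was applied there to uniform attachment trees, and by \cite{devroye2019} to the recovery of an initial subtree. \cite{khim2017} used a version with $\lambda\leq1$ for diffusions on regular trees. (For sharp results on the root-finding problem itself, see \cite{addario2024}.) The decay of the tail for general $\lambda$ was determined by \cite{justice2019}, whose main result is the following.

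\vspace{2mm}

\noindent\textbf{Theorem 3 from \cite{justice2019}}: Fix $\lambda>0$. Then, as $t\downarrow0$,
\begin{equation}\label{main}
\log\prob(X\leq t)=-\left(\sqrt{-\log t}-\sqrt{\lambda}\right)^2+O\left(\log(-\log t)\right).
\end{equation}

\vspace{2mm}

Their proof writes $\prob(X\leq t)$ as the chance that one Poisson variable exceeds another, and expands that chance in a series. The terms are estimated with a Poisson tail inequality and Stirling's bounds, and the resulting series are summed, with a separate argument for $\lambda\geq2$.

We prove \eqref{main} by reading its leading term as a squared distance. Section \ref{sec2} shows that $\prob(X\leq t)$ is the Gaussian measure of a disc, and obtains the upper bound from the distance of this disc to the origin. Section \ref{sec3} obtains the lower bound by placing a small disc inside it. The whole proof consists of Lemma \ref{disc}, Corollary \ref{upper} and Theorem \ref{thm}. The appendix, which is not needed for \eqref{main}, extracts the exact asymptotics from the same picture.

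The ingredients have classical antecedents. The Gaussian measure of an off-center disc is a noncentral chi-squared probability, the complement of Marcum's $Q$-function. \cite{johnson1959} expressed such probabilities through the difference of two Poisson variables, so the identity in Lemma \ref{disc} could also be deduced from his formula and Theorem 2 of \cite{justice2019}. Our derivation uses neither. It matches the moments of $X$, computed as in \cite{justice2019}, against a Gaussian average familiar from radar detection \citep{swerling1960}. Bounding Marcum's function by changing the region of integration is also an established idea; see \cite{kam2008} and the references in \cite{sun2010}. The contribution of this note is the short route from \eqref{defX} to \eqref{main} obtained by joining these ideas.

\section{A Gaussian Representation and the Upper Bound}\label{sec2}

We identify the plane with $\mathbb{C}$, and write $\CN(\theta)$ for the law with density $(\pi\theta)^{-1}e^{-|z|^2/\theta}$, whose coordinates are independent centered normals of variance $\theta/2$. We take three textbook facts for granted.
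\begin{itemize}
\item[(a)] The arrivals in $[0,1]$ of a Poisson process of rate $\lambda$ number $N\sim\Pois(\lambda)$. Given $N$, they are distributed, up to order, as $N$ independent uniform points \citep[Chapter 2]{ross1996}.
\item[(b)] If $Z\sim\CN(\theta)$, then $Z$ is rotation invariant and $\prob(|Z|\geq r)=e^{-r^2/\theta}$ for $r\geq0$. If $W\sim\CN(\theta')$ is independent of $Z$, then $Z-W\sim\CN(\theta+\theta')$.
\item[(c)] Bounded nonnegative measurable functions on $(0,\infty)$ with the same Laplace transform agree almost everywhere \citep[Section XIII.1]{feller1971}.
\end{itemize}

\begin{lemma}\label{disc}
Let $\lambda>0$, let $X$ be as in \eqref{defX}, and let $Z\sim\CN(1)$. Then for every $s>0$,
\begin{equation}\label{identity}
\prob(X\leq e^{-s})=\prob\left(|Z-\sqrt{s}|\leq\sqrt{\lambda}\right).
\end{equation}
\end{lemma}

\begin{proof}
Call the two sides $F(s)$ and $G(s)$, and fix $\beta>0$. The variable $X$ is the product of the $N$ arrival times in (a), and a uniform variable has $\beta$th moment $1/(1+\beta)$. Since $F(s)=\prob(s\leq-\log X)$, Fubini's theorem gives
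$$\int_0^\infty\beta e^{-\beta s}F(s)\,ds=1-\EX{X^\beta}=1-\EX{(1+\beta)^{-N}}=1-e^{-\lambda\beta/(1+\beta)}.$$

Next let $W\sim\CN(1/\beta)$ be independent of $Z$, so that $|W|^2\sim\Exp(\beta)$. By rotation invariance, $G(|w|^2)=\prob(|Z-w|\leq\sqrt{\lambda})$ for every $w\neq0$. Since $Z-W\sim\CN(1+1/\beta)$,
$$\int_0^\infty\beta e^{-\beta s}G(s)\,ds=\EX{G(|W|^2)}=\prob\left(|Z-W|\leq\sqrt{\lambda}\right)=1-e^{-\lambda\beta/(1+\beta)}.$$

By (c), $F=G$ almost everywhere. Both are left-continuous, so they agree everywhere.
\end{proof}

From now on, for $t\in(0,1)$ we put
$$s=-\log t,\qquad\delta=\sqrt{s}-\sqrt{\lambda},\qquad D=\left\{z\in\mathbb{C}:|z-\sqrt{s}|\leq\sqrt{\lambda}\right\}.$$
Thus $\prob(X\leq t)=\prob(Z\in D)$, and the real segment $[\delta,\delta+2\sqrt{\lambda}]$ is a diameter of $D$.

\begin{corollary}\label{upper}
If $s\geq\lambda$, then $\prob(X\leq t)\leq e^{-\delta^2}$.
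\end{corollary}

\begin{proof}
Every $z\in D$ has $|z|\geq\delta\geq0$, and $\prob(|Z|\geq\delta)=e^{-\delta^2}$.
\end{proof}

\begin{remark}
Corollary \ref{upper} is the nonasymptotic bound that Theorem 1 of \cite{justice2019} obtains by optimizing Markov's inequality. Their Theorem 2, which we do not need, can also be read off from the transform above. Indeed, if $N^*\sim\Pois(s)$ is independent of $N$, then $\int_0^\infty\beta e^{-\beta s}\prob(N^*\geq n)\,ds=(1+\beta)^{-n}$ for integers $n\geq0$. The continuous function $s\mapsto\prob(N>N^*)$ therefore has the same transform as $F$, and so equals it.
\end{remark}

\section{The Matching Lower Bound}\label{sec3}

Near the point of $D$ closest to the origin, the Gaussian density changes by only a bounded factor over distances of order $1/\sqrt{s}$. A disc of that radius already carries enough mass to finish the proof.

\begin{theorem}\label{thm}
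Let $\lambda>0$, and suppose that $s=-\log t\geq\max\{\lambda,1/\lambda\}$. Then
\begin{equation}\label{twosided}
-4-\log s\;\leq\;\log\prob(X\leq t)+\left(\sqrt{s}-\sqrt{\lambda}\right)^2\;\leq\;0.
\end{equation}
In particular, \eqref{main} holds for every fixed $\lambda>0$.
\end{theorem}

\begin{proof}
The upper bound is Corollary \ref{upper}. For the lower bound, put $r=1/\sqrt{s}$ and let $B$ be the disc with diameter $[\delta,\delta+2r]$. Since $r\leq\sqrt{\lambda}$, we have $B\subseteq D$ and $\delta+r\leq\sqrt{s}$. Since $\delta\geq0$, every $z\in B$ satisfies
$$|z|^2\leq(\delta+2r)^2=\delta^2+4r(\delta+r)\leq\delta^2+4.$$
The density of $Z$ is thus at least $\pi^{-1}e^{-\delta^2-4}$ on $B$, which has area $\pi/s$. By Lemma \ref{disc},
\[
\prob(X\leq t)\geq\prob(Z\in B)\geq s^{-1}e^{-\delta^2-4}.\qedhere
\]
\end{proof}

\begin{remark}
The original argument can itself be shortened, by taking the upper bound from the optimized Markov inequality and keeping only the largest term of the Poisson series for the lower bound. That version still needs the optimization, the series and an estimate of factorials, and it arrives at $\delta^2$ by two separate calculations. Another option is to recognize $-2\log X$ as a noncentral chi-squared variable with zero degrees of freedom \citep{siegel1979}, but this transfers the work to the asymptotics of the Bessel function $I_1$. The proof above replaces all of these steps by the identity \eqref{identity}. Its additional inputs are (b) and (c), neither of which contains an estimate.
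\end{remark}

\section{Appendix}

Rescaling $D$ about the point $\delta$ identifies the error term in \eqref{main}. Asymptotic formulas of this kind are classical for noncentral chi-squared probabilities (see \cite{temme1993}). We include this one because it shows that the order of the error cannot be reduced.

\begin{corollary}\label{sharp}
Fix $\lambda>0$. Then, as $t\downarrow0$,
$$\prob(X\leq t)\sim\frac{\lambda^{1/4}}{2\sqrt{\pi}}\,s^{-3/4}e^{-\delta^2}.$$
In particular, the error term in \eqref{main} equals $-\frac34\log(-\log t)+O(1)$.
\end{corollary}

\begin{proof}
For $\delta>0$, substitute $z=\delta+u/\delta+iv/\sqrt{\delta}$ in $\prob(Z\in D)$. The disc $D$ becomes $R_\delta=\{(u,v):u^2/\delta+v^2\leq2\sqrt{\lambda}\,u\}$, and Lemma \ref{disc} gives
$$\delta^{3/2}e^{\delta^2}\,\prob(X\leq t)=\frac1\pi\iint_{R_\delta}e^{-2u-u^2/\delta^2-v^2/\delta}\,du\,dv.$$
Both the region and the integrand increase with $\delta$. By monotone convergence, the right side tends to
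$$\frac1\pi\int_0^\infty2\left(2\sqrt{\lambda}\,u\right)^{1/2}e^{-2u}\,du=\frac{\lambda^{1/4}}{\pi}\,\Gamma(3/2)=\frac{\lambda^{1/4}}{2\sqrt{\pi}}$$
as $\delta\to\infty$. Since $\delta\sim\sqrt{s}$, the claim follows.
\end{proof}

\end{document}
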